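# Equal Opportunity from Positive and Unlabeled Data under an Unknown Labeling Bias Shared by the Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

In Positive and Unlabeled Learning (PUL), fairness has to hold for a label that is never fully observed. Existing guarantees assume that the recorded positives are a random sample of each group's positives, or that the labeling probability can be recovered. We show that equal opportunity is attainable when neither is true. We consider two overlapping groups in which the labeling probability is a group factor times an unknown function of the features. The true positive rates are then unidentifiable in general, yet they can be made exactly equal once a single scalar is known. If labeling depends only on the features, this scalar is the ratio of the numbers of positives in the two groups.

Under a non-degeneracy condition, we characterize all classifiers that are fair for every such mechanism, and we determine the sample complexity of learning them. Suppose that group membership among labeled examples has a $\beta$-Hölder regression function on $[0,1]^d$, and that standard density bounds hold. Then, up to logarithmic factors, $\varepsilon^{-2}+\delta^{-2}\varepsilon^{-d/\beta}$ labeled positives are necessary and sufficient for unfairness $\varepsilon$ and excess risk $\delta$, where $\varepsilon\ll\delta\ll1$. Excess risk is measured beyond the error of a black-box base model, against the best such classifier whose one scalar parameter is bounded. Without side information, a labeling bias of size $\gamma$ causes worst-case unfairness of order $\gamma^2$ for suitable randomized classifiers, and this order is optimal when the groups' labeled distributions differ.

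## 1 Introduction

Many records used for high-stakes prediction contain confirmed cases only. A health record lists the diseases that were diagnosed, and a criminal record lists the offenses that were detected. Wu and He [1] posed the problem of learning a fair classifier from such data and proposed the post-processing method FairPUL. Their analysis rests on the Selected Completely At Random (SCAR) assumption [2], under which every positive is equally likely to be recorded.

The applications that make fairness important are also those in which SCAR is least credible. Diagnosis depends on symptoms, insurance and distance to a clinic, and these are distributed differently across groups. Error rates that are equal on the recorded cases may therefore differ on the true cases [15]. The usual remedy is to estimate the labeling probability and reweight. If that probability is an unrestricted function of the features, however, a rarely labeled region cannot be told apart from a rarely positive one [3]. No amount of data then reveals the true positive rates.

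We ask whether two rates can be made equal when neither can be estimated. They can, provided that the feature-dependent part of the bias is shared by the groups. Such a bias does not change the group composition of the positives at a given feature value. A classifier can use this composition to make the bias move both rates by the same amount.

Our contributions are as follows. They concern two groups, under the shared-bias and non-degeneracy assumptions of Section 4.1.

- **Characterization.** Given one scalar $\kappa$, we describe all classifiers that satisfy equal opportunity under every compatible mechanism. We show that the same requirement leaves almost no classifiers for equalized odds when base rates differ (Theorem 1).
- **Sample complexity.** We propose the model-agnostic method BalPUL. Under smoothness of one observable regression function and density bounds, its use of labeled examples is minimax optimal up to logarithms (Theorems 2 and 3). The labeling mechanism may be discontinuous everywhere. For $\beta>d/2$ and fixed accuracy, unfairness decays at the parametric rate.
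- **Unknown $\kappa$.** We determine, up to absolute constants, the worst-case unfairness of every classifier under a bounded bias. Randomization reduces it from first to second order in the bias (Theorem 4).

These guarantees have a price. The best classifier that is fair under every compatible mechanism can be less accurate than the one an observer of the true labels would choose. Our risk bound also contains the error of the base model, which need not vanish under biased labeling. The fairness guarantee does not depend on the base model.

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 presents the framework, Section 5 gives an example, and Section 6 concludes. Full proofs are in the appendices.

## 2 Related Work

### 2.1 Positive and Unlabeled Learning

Elkan and Noto [2] formalized SCAR, and Bekker et al. [3] introduced its feature-dependent relaxation. Work in the latter setting supplies the missing information in various ways: known labeling probabilities [3, 4], dependence on a few designated attributes [3], an order relation between labeling and risk [5, 6], or confidence annotations [7]. These works aim to recover a classifier or a ranking. We leave the mechanism unidentified and enforce a constraint on the true label regardless.

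### 2.2 Fairness in Classification

Equal opportunity and equalized odds are due to Hardt et al. [8]. For unbiased labels, consistency, finite-sample guarantees and minimax rates are known [9, 10, 11]. When positives are lost at a constant rate within each group, true positive rates are unaffected. Results on group-dependent label noise build on this and related identities [12, 13, 14].

For feature-dependent censoring, Kallus and Zhou [15] exhibit residual unfairness and correct it with weights that are identifiable in their setting. Closest to our formulation is the work of Mandal et al. [16], who impose fairness over a set of reweightings of the sample through a two-player game. They also use the fact that the constraint is linear once the group masses are fixed. They do not characterize the feasible classifiers or exploit weights shared across groups. Other invariance results rely on a causal graph [17] or on unchanged class-conditional distributions [18]. To our knowledge, no earlier work gives our characterization or sample complexity.

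Several of our tools come from causal inference. Our balance condition has the form of the balancing weights of Li et al. [20], and the factors in Theorem 1(c) are the matching weights of Li and Greene [19]. The sensitive attribute plays a role similar to an instrument for nonresponse [21]. Product-form errors, and undersmoothing on separate samples, are familiar from doubly robust estimation [22]. Our lower bound uses a standard hypercube of bumps [26] to bound a bias, in the spirit of [23].

## 3 Problem Definition

We observe independent copies of $(X,S,L)$ from a distribution $P$ of $(X,S,Y,L)$. Here $X\in\mathbb R^d$ is a feature vector, $S\in\{0,1\}$ is the group, and $Y\in\{0,1\}$ is the true label. The indicator $L\le Y$ says whether the example is labeled. Write

$$\eta(x,s)=\mathbb P(Y=1\mid X=x,S=s),\qquad \omega_s=\mathbb P(Y=1,S=s),\qquad \pi=\omega_0+\omega_1 .$$

Let $p_s$ be the density of $X$ given $Y=1,S=s$. Densities and integrals refer to a fixed dominating measure, and identities between functions hold almost everywhere.

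A classifier is a pair $g=(g_0,g_1)$, where $g_s(x)\in[0,1]$ is the probability of a positive decision in group $s$. Its misclassification risk is $\mathcal R(g)$, and its true positive rates are $\mathrm{TPR}^{(s)}=\int g_sp_s$.

**Definition 1 (Fairness).** The unfairness of $g$ is $\Delta(g)=|\mathrm{TPR}^{(1)}-\mathrm{TPR}^{(0)}|$. It satisfies *equal opportunity* if $\Delta(g)=0$. It satisfies *equalized odds* if the false positive rates also agree.

## 4 The Proposed BalPUL Framework

### 4.1 Labeling Mechanism in PUL

**Assumption 1 (Shared labeling bias).** There are unknown constants $c_0,c_1>0$ and an unknown measurable function $a$ such that

$$\mathbb P(L=1\mid X=x,S=s,Y=1)=c_s\,a(x).$$

**Assumption 2 (Non-degeneracy).** Almost surely, $\mathbb P(S=1\mid X)$, $\eta(X,s)$ and $c_sa(X)$ lie in $(0,1)$ for both $s$.

SCAR is the case in which $c_0=c_1$ and $a$ is constant. Define

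$$r(x)=\mathbb P(S=1\mid X=x,L=1),\qquad \kappa=\frac{c_0\omega_0}{c_1\omega_1}.$$

The function $r$ can be estimated from the labeled examples. We treat $\kappa$ as known until Section 4.5. If $c_0=c_1$, then $\kappa=\omega_0/\omega_1$, an aggregate figure that a prevalence survey can supply. This case still allows very different overall labeling rates in the two groups.

**Lemma 1.** Under Assumptions 1 and 2, the function $m=p_0+p_1/\kappa$ satisfies

$$p_0=(1-r)\,m,\qquad p_1=\kappa\, r\,m .$$

*Proof.* The event $\{X=x,S=s,L=1\}$ has density $c_sa(x)\omega_sp_s(x)$. Hence $r/(1-r)=p_1/(\kappa p_0)$, which rearranges to the claim. ∎

Thus the ratio $p_1/p_0$ is identified, and all remaining uncertainty about $p_0,p_1$ lies in the common factor $m$.

**Definition 2 (Robust fairness).** A distribution is *compatible* with $P$ if it satisfies Assumptions 1 and 2 and has the same law of $(X,S,L)$ and the same $\kappa$. A classifier is *robustly fair* if it satisfies equal opportunity under every compatible distribution.

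### 4.2 Optimal Fair Classifier in PUL

For a number $t$ and functions $\psi,r'$ of $x$, put

$$g[t,\psi,r']=\Big(t+\psi r',\ \ t+\psi\,\frac{1-r'}{\kappa}\Big).$$

Let $\bar\eta(x)=\pi\big/\sum_s\big(\omega_s/\eta(x,s)\big)$ be the weighted harmonic mean of the two regression functions. Write $y_\pm=\max(\pm y,0)$.

**Theorem 1 (Characterization).** Suppose that Assumptions 1 and 2 hold.

**(a)** A classifier $g$ is robustly fair if and only if there is a number $t$, called a *pivot*, such that

$$(g_0-t)\,p_0=(g_1-t)\,p_1. \tag{1}$$

Equivalently, $g=g[t,\psi,r]$ for some function $\psi$.

**(b)** If $p_0\ne p_1$, then $|t|\le 2/\|p_0-p_1\|_1$. If $p_1/p_0$ or $p_0/p_1$ is essentially unbounded, then $t\in[0,1]$.

**(c)** The least risk of a robustly fair classifier with pivot in $[0,1]$ is

$$\min\{\pi-W_+,\ 1-\pi-W_-\},\qquad W_\pm=\pi\int\min(p_0,p_1)\,(2-1/\bar\eta)_\pm .$$

It is attained, with $t=0$ or $t=1$ respectively, by

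$$g_s=t+\big(\mathbf 1\{\bar\eta>1/2\}-t\big)\min(1,\,p_{1-s}/p_s).$$

**(d)** Suppose that the base rates $\mathbb P(Y=1\mid S=s)$ differ and that $g$ satisfies equalized odds under every compatible distribution. Then each $g_s$ is an affine function of $p_{1-s}/p_s$. If both ratios are essentially unbounded, $g$ is constant.

*Proof sketch.* Multiplying $\eta$ by $1+v(x)$ and dividing $a$ by the same factor leaves the data unchanged. Invariance of the gap under these changes forces (1). The risk can then be minimized pointwise. See Appendix A.

**Remark.** The constant classifiers 0 and 1 have risks $\pi$ and $1-\pi$. By (c), a robustly fair classifier beats both whenever $\bar\eta$ lies on each side of $1/2$ with positive probability. Some restriction like Assumption 1 is necessary. If labeling may depend arbitrarily on $(x,s)$, only constants are fair under every mechanism, even when both base rates are known (Appendix A).

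### 4.3 BalPUL for Fairness-aware PUL

The next identity describes the effect of estimating $r$ and $\kappa$.

**Lemma 2.** Suppose that Assumptions 1 and 2 hold. Let $\psi,\hat r$ be bounded, let $\hat\kappa>0$, and set $g_0=t+\psi\hat r$ and $g_1=t+\psi(1-\hat r)/\hat\kappa$. Then

$$\mathrm{TPR}^{(1)}-\mathrm{TPR}^{(0)}=\int\psi\,(r-\hat r)\,m+\Big(1-\frac{\hat\kappa}{\kappa}\Big)\big(\mathrm{TPR}^{(1)}-t\big). \tag{2}$$

*Proof.* Lemma 1 gives $\mathrm{TPR}^{(0)}-t=\int\psi\hat r(1-r)m$ and $(\hat\kappa/\kappa)(\mathrm{TPR}^{(1)}-t)=\int\psi(1-\hat r)rm$. Subtract and rearrange. ∎

This already yields asymptotic fairness without any smoothness.

**Corollary 1.** Under Assumptions 1 and 2, fix $t\in[0,1]$ and any rule $h:\mathbb R^d\to[0,1]$. Let $\hat r\in[0,1]$ be an estimator whose expected $L^1$ error under the law of $X$ given $L=1$ tends to zero. Put $\psi=(h-t)/\max\{\hat r,(1-\hat r)/\kappa\}$. Then $\hat g=g[t,\psi,\hat r]$ is a classifier and $\mathbb E\Delta(\hat g)\to0$.

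Nearest-neighbor regression is consistent in this sense for every distribution [24].

For the optimal rate we use more of (2). The unknown $m$ is fixed before the sample is drawn. If $\psi$ is independent of $\hat r$, the noise in $\hat r$ averages out in the integral and only its bias accumulates. We can therefore use an estimate with very small bias and comparatively large variance.

To describe the base model, write

$$\mathcal R(g)=\pi+\mathbb E\langle u(X),g(X)\rangle,\qquad u_s(x)=\mathbb P(S=s\mid X=x)\,\big(1-2\eta(x,s)\big).$$

A *base model* is any fixed estimate $\hat u$ with $|\hat u_0|+|\hat u_1|\le1$. For example, it may combine a PUL score with a group predictor, both trained on separate data. Its error is

$$\mathrm{err}(\hat u)=\mathbb E\sum_s|\hat u_s(X)-u_s(X)|.$$

**Algorithm 1: BalPUL** (features in $[0,1]^d$)

*Input:* $n_L$ labeled examples; $n_V$ independent validation features from the population; $\hat u$; $\kappa$; parameters $T,\delta,\beta,J$.

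1. Split the labeled examples in half, and divide $[0,1]^d$ into $J^d$ equal cubes. In each cube, regress $S$ on polynomials of degree at most $\lceil\beta\rceil-1$ by least squares, using $1/2$ if the design is singular. Let $\tilde r$ and $\hat r$ be the fits from the first and second half.
2. Put $\sigma=\delta/12$. For each integer multiple $t$ of $\sigma$ with $|t|\le T+1$, form the interval
$$I_t(x)=\{\psi\in\mathbb R:\ g[t,\psi,\tilde r](x)\in[\sigma,1-\sigma]^2\}.$$
Retain $t$ if $I_t(x)$ is nonempty for almost all $x$. The value $t=\sigma$ is always retained.
3. For each retained $t$, let $\psi_t(x)$ be the smallest minimizer of $\langle\hat u(x),g[t,\psi,\tilde r](x)\rangle$ over $I_t(x)$.
4. Choose $\hat t$ to minimize the validation average of $\langle\hat u,g[t,\psi_t,\tilde r]\rangle$.
5. Output $\hat g=g[\hat t,\psi_{\hat t},\hat r]$, clipped to $[0,1]$.

### 4.4 Sample Complexity of BalPUL

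**Assumption 3 (Regularity).** The features lie in $[0,1]^d$. The partial derivatives of $r$ of order $\ell=\lceil\beta\rceil-1$ exist and are $(\beta-\ell)$-Hölder with constant $H$. The Lebesgue density of $X$ given $L=1$ lies in $[1/B,B]$, and $p_0,p_1\le B$.

The density bounds keep $a$ from being very small relative to its average. No continuity is required of $a$, $\eta$ or any density.

For $T\ge1$, let $\mathcal R_T^*$ be the infimum of the risk over robustly fair classifiers with a pivot in $[-T,T]$. By Theorem 1(b), this is the optimum over all robustly fair classifiers if $T\ge2/\|p_0-p_1\|_1$, or if either density ratio is unbounded.

**Theorem 2 (Upper bound).** There is a constant $C=C(d,\beta,H,B,\kappa,T)$ with the following property. Let $0<\varepsilon\le\delta\le1/2$, and suppose that

$$n_L\ge C\Big(\frac1{\varepsilon^2}+\frac{\log(1/\varepsilon)}{\delta^2\,\varepsilon^{d/\beta}}\Big),\qquad n_V\ge C\,\frac{\log(1/\delta)}{\delta^2}.$$

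Then BalPUL, with a suitable $J\asymp\varepsilon^{-1/\beta}$, satisfies

$$\mathbb E\,\Delta(\hat g)\le\varepsilon,\qquad \mathbb E\,\mathcal R(\hat g)\le\mathcal R_T^*+\mathrm{err}(\hat u)+\delta \tag{3}$$

for every base model and every distribution obeying Assumptions 1–3. Expectations are conditional on $n_L$.

*Proof sketch.* In (2), the bias contributes $O(J^{-\beta})$ and the integrated noise contributes $O(n_L^{-1/2})$. About $\delta^{-2}\log(1/\varepsilon)$ examples per cube make clipping unlikely. See Appendix B.

**Theorem 3 (Lower bound).** Fix $d$, $\beta>0$, $H>0$, $B\ge2$ and $T\ge1$. There are a constant $C$ and a base model $\hat u$ such that the following holds for all $0<\delta\le1/C$, $0<\varepsilon\le\delta/C$ and $c\in(0,1/2]$.

Consider the distributions obeying Assumptions 1–3 that have $(X,S)$ uniform, $\kappa=1$ and $\mathbb P(L=1)=c/2$. If a procedure using $N$ draws of $(X,S,L)$ satisfies (3) for all of them, then its expected number of labeled examples obeys

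$$\frac{Nc}{2}\ \ge\ \frac1C\Big(\frac1{\varepsilon^2}+\frac1{\delta^2\,\varepsilon^{d/\beta}\log(1/\delta)}\Big).$$

*Proof sketch.* Since $a$ is unknown, the average output must follow small local changes in $r$. Accuracy forces the output to lie close to 0 or 1, where its mean responds only weakly to the data. These demands conflict unless each small cube contains enough labeled examples. See Appendix C.

**Remark.** The two bounds match up to logarithms, jointly in $\varepsilon$ and $\delta$. For fixed $\delta$, the optimal unfairness is $n_L^{-1/2}+n_L^{-\beta/d}$ up to logarithms. This is faster than the rate $n_L^{-\beta/(2\beta+d)}$ for estimating $r$ itself [25]. For $\beta>d/2$, it equals the rate obtained by calibrating thresholds under SCAR. Unlabeled examples cannot improve it, since Theorem 3 fixes the law of $(X,S)$ and allows $c$ to be arbitrarily small.

**Remark.** Labeling bias affects the risk bound through $\mathrm{err}(\hat u)$. Let $f=\mathbb P(L=1\mid X,S)$, and suppose that the labeling probability is within a factor $1\pm\gamma$ of a constant $c$. Then the SCAR score $\min(1,f/c)$, with exact group probabilities, has error at most $2\gamma$.

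### 4.5 Fairness without Knowing $\kappa$

Let $\tilde p_s$ be the density of $X$ given $L=1,S=s$. Under Assumptions 1 and 2, $p_s\propto\tilde p_s/a$. For $0<\gamma<1/2$, define

$$U_\gamma(g)=\sup_{\|v\|_\infty\le\gamma}\big\{\Delta(g)\ \text{ when }\ p_s\propto(1+v)\,\tilde p_s\text{ for both }s\big\}.$$

This is the worst unfairness over mechanisms with $\sup a/\inf a\le(1+\gamma)/(1-\gamma)$. If $f\le1/3$, the data exclude none of these $v$: take labeling probability $1/(2+2v)$ and $\eta=2(1+v)f$.

**Theorem 4 (Second-order robustness).** Suppose that Assumptions 1 and 2 hold. For a classifier $g$, put $t_s=\int g_s\tilde p_s$, $\varphi_s=(g_s-t_s)\tilde p_s$, and

$$E_\gamma(g)=|t_1-t_0|+\gamma\,\|\varphi_1-\varphi_0\|_1+\gamma^2\,\|\varphi_0\|_1\,\|\tilde p_1-\tilde p_0\|_1 .$$

Then $E_\gamma(g)/46\le U_\gamma(g)\le4E_\gamma(g)$. In particular:

**(a)** Let $h:\mathbb R^d\to[0,1]$, $w=\min(\tilde p_0,\tilde p_1)$ and $t=\int hw\big/\int w$. The classifier $g_s=t+(h-t)\,w/\tilde p_s$ has $U_\gamma(g)\le4\gamma^2$.

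**(b)** Suppose that $\tilde p_0\ne\tilde p_1$. As $\gamma\to0$, every fixed nonconstant classifier has $U_\gamma=\Omega(\gamma^2)$, and every fixed nonconstant deterministic classifier has $U_\gamma=\Omega(\gamma)$.

The proof is in Appendix D. The last statement covers all nonconstant group-wise threshold rules, which are the rules FairPUL uses. The product in (2) also makes a small unbiased audit unusually effective.

**Corollary 2.** Under Assumptions 1 and 2, suppose that $r$ is known and $\kappa$ is not. Draw $n$ audited positives from each $p_s$, with sample means $\hat{\mathbb E}_s$. For $h:\mathbb R^d\to[0,1]$, put

$$\hat\kappa=\frac{\hat{\mathbb E}_1[1-r]}{\hat{\mathbb E}_0[r]},\qquad t=\frac{\hat{\mathbb E}_0[hr]}{\hat{\mathbb E}_0[r]},\qquad \psi=\min(1,\hat\kappa)\,(h-t).$$

The classifier of Lemma 2 with $\hat r=r$ has unfairness $O_{\mathbb P}(1/n)$.

Both corollaries are proved in Appendix E.

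## 5 A Synthetic Example

Let $X$ be uniform on $\{1,2,3,4\}$, and let $S$ be an independent fair coin. In World I, every positive is labeled with probability $1/2$, and

$$\eta(\cdot,0)=(0.9,\,0.6,\,0.1,\,0.4),\qquad \eta(\cdot,1)=(0.6,\,0.9,\,0.4,\,0.1).$$

In World II, both vectors are multiplied coordinatewise by $(1.1,\,0.6,\,1.7,\,1.2)$, and the labeling probability is divided by the same vector. The two worlds have identical data distributions and base rates, and $\kappa=1$.

The threshold rule accepting $\{1,2\}$ is the optimal fair classifier in World I. Theorem 1(c), applied to World I, gives the balanced rule $g_0=(1,1,0,\tfrac34)$, $g_1=(1,1,\tfrac34,0)$. The values below are exact, and constant classifiers have risk $0.5$.

| Rule | World | $\mathrm{TPR}^{(0)}$ | $\mathrm{TPR}^{(1)}$ | Unfairness | Risk |
|---|---|---|---|---|---|
| Threshold | I | 0.750 | 0.750 | 0 | 0.2500 |
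| Threshold | II | 0.675 | 0.600 | 0.075 | 0.3625 |
| Balanced | I | 0.900 | 0.900 | 0 | 0.2875 |
| Balanced | II | 0.855 | 0.855 | 0 | 0.3325 |

The data cannot determine the balanced rule's true positive rate, but in each world the two groups receive the same one.

## 6 Conclusion

Equal opportunity in PUL does not require identifying the labeling mechanism. When the feature-dependent bias is shared by two overlapping groups and one scalar is known, a pointwise balance condition is necessary and sufficient for fairness under every compatible mechanism. Under Assumption 3, BalPUL enforces this condition with a nearly optimal number of labeled examples. Without the scalar, balancing still removes the first-order effect of the bias. The logarithmic gap between Theorems 2 and 3 remains open, as does the extension to more than two groups.

## A Proof of Theorem 1

**Part (a), sufficiency.** By Lemma 1, equation (1) is equivalent to

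$$(g_0-t)(1-r)=\kappa\,(g_1-t)\,r.$$

Every $g[t,\psi,r]$ satisfies this. Conversely, any solution equals $g[t,\psi,r]$ with

$$\psi=(g_0-t)+\kappa\,(g_1-t). \tag{4}$$

The condition involves only $r$ and $\kappa$, so (1) holds under every compatible distribution. Integrating it gives equal opportunity.

**Part (a), necessity.** Let $A_j$ be the set where $\eta(x,s)\le1-1/j$ and $c_sa(x)\le1-1/j$ for both $s$. By Assumption 2, these sets increase to a set of full probability. Let $\mathcal V$ be the vector space of bounded functions that vanish outside some $A_j$.

Take $v\in\mathcal V$ with $\int vp_0=\int vp_1=0$, and scale it so that $\|v\|_\infty<1/j$. Replace $\eta$ by $(1+v)\eta$ and $a$ by $a/(1+v)$. This preserves Assumptions 1 and 2, the observed law, and the numbers $\omega_s$ and $c_s$. The new distribution is therefore compatible, and its positive densities are $(1+v)p_s$.

Robust fairness gives $\int v\,(g_1p_1-g_0p_0)=0$ for all such $v$. A linear functional that vanishes on the common kernel of two others is a linear combination of them. Hence

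$$g_1p_1-g_0p_0=t_1p_1-t_0p_0$$

for some numbers $t_0,t_1$. Integrating and using $\Delta(g)=0$ gives $t_0=t_1$, which is (1).

**Part (b).** Equation (1) gives $t(p_0-p_1)=g_0p_0-g_1p_1$, and the right side has $L^1$ norm at most 2. If $t\notin[0,1]$, both $|g_s-t|$ are bounded above and away from zero. Then (1) bounds both density ratios.

**Part (c).** Let $\varphi$ be the common value in (1). The event $\{X=x,S=s\}$ has density $\omega_sp_s(x)/\eta(x,s)$, so

$$\mathcal R(g)=\pi+t(1-2\pi)-\pi\int\varphi\,(2-1/\bar\eta).$$

For $t\in[0,1]$, the requirement $g_s\in[0,1]$ is equivalent to

$$-t\min(p_0,p_1)\le\varphi\le(1-t)\min(p_0,p_1).$$

The risk is minimized by taking the upper endpoint where $\bar\eta>1/2$ and the lower endpoint elsewhere. The minimum is $(1-t)(\pi-W_+)+t(1-\pi-W_-)$. This is affine in $t$, so an endpoint is optimal.

**Part (d).** Put $\pi_s=\mathbb P(Y=1\mid S=s)$. The false positive rate of group $s$ is

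$$\frac{\mathbb E[g_s(X)\mid S=s]-\pi_s\mathrm{TPR}^{(s)}}{1-\pi_s}.$$

A perturbation $v$ from part (a) preserves $\pi_s$ and shifts both true positive rates by $\int vg_0p_0=\int vg_1p_1$. Since $\pi_0\ne\pi_1$, the false positive rates remain equal only if this shift is zero. By the same linear algebra, each $g_sp_s$ is a linear combination of $p_0$ and $p_1$. If both ratios are unbounded, boundedness of $g_s$ makes each $g_s$ constant. Equal opportunity makes the two constants equal. ∎

If labeling may depend arbitrarily on $(x,s)$, we can perturb group $s$ alone by any small $v\in\mathcal V$ with $\int vp_s=0$. Then $g_sp_s$ must be a multiple of $p_s$, which proves the claim in the remark.

## B Proof of Theorem 2

Constants $C$ depend only on $d,\beta,H,B,\kappa,T$. Given $n_L$, the labeled examples are independent draws of $(X,S)$ conditional on $L=1$. Let $n=\lfloor n_L/2\rfloor$ and $k=nJ^{-d}$. Put

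$$\Psi=(1+\kappa)(T+2),\qquad \tau=\frac{\sigma}{2\Psi\max(1,1/\kappa)} .$$

Identity (4) holds for $g[t,\psi,r']$ with any $r'$. Thus $|\psi|\le\Psi$ whenever $g[t,\psi,r']\in[0,1]^2$ and $|t|\le T+1$. For such $\psi$, changing $r'$ by at most $2\tau$ changes each coordinate by at most $\sigma$.

**Step 1: the regression estimates.** On each cube, let $\Phi(x)$ be the vector of monomials of degree at most $\ell$, in coordinates rescaled to $[0,1]^d$. For one half of the sample, let $G=\sum_i\Phi(X_i)\Phi(X_i)^\top$, summed over the points in the cube.

The density bounds give $\lambda_{\min}(\mathbb EG)\ge k/C$. Each entry of $G$ is a sum of independent variables in $[0,1]$ and has variance at most $Bk$. By Bernstein's inequality, with probability at least $1-CJ^de^{-k/C}$, every cube contains at most $2Bk$ points and has $\lambda_{\min}(G)\ge k/C$. Call this event $\mathcal D$. It depends only on the features.

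On $\mathcal D$, we have $\hat r(x)=\sum_iw_i(x)S_i$. Here $w_i(x)=\Phi(x)^\top G^{-1}\Phi(X_i)$ if $X_i$ lies in the cube of $x$, and $w_i(x)=0$ otherwise. These weights reproduce polynomials of degree at most $\ell$, and they satisfy $|w_i|\le C/k$ and $\sum_i|w_i|\le C$. Taylor's theorem therefore gives

$$\hat r(x)-r(x)=\mathrm{bias}(x)+\sum_iw_i(x)\,\xi_i,\qquad|\mathrm{bias}(x)|\le CJ^{-\beta}, \tag{5}$$

where $\xi_i=S_i-r(X_i)$. Given the features, the $\xi_i$ are independent, centered and bounded by 1.

Apply Hoeffding's inequality to each coordinate of $\sum_i\Phi(X_i)\xi_i$ in each cube. It shows that the supremum of the last sum in (5), in absolute value, exceeds $\tau/2$ with conditional probability at most $CJ^de^{-k\tau^2/C}$.

Take $J=\lceil(C_1/\varepsilon)^{1/\beta}\rceil$ with $C_1$ large. Since $\varepsilon\le\delta$, the bias is at most $\tau/2$. The hypothesis on $n_L$ makes $k$ at least a large multiple of $\delta^{-2}\log(1/\varepsilon)$. Hence there is an event $\mathcal E$, of probability at least $1-\varepsilon/4$, on which $\mathcal D$ holds for both halves and

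$$\|\tilde r-r\|_\infty\le\tau,\qquad\|\hat r-r\|_\infty\le\tau .$$

On $\mathcal E$, the unclipped output is within $\sigma$ of $g[\hat t,\psi_{\hat t},\tilde r]$, so no clipping occurs.

**Step 2: fairness.** Write $\psi=\psi_{\hat t}$, which is independent of the second half. With $\mathcal D$ referring to that half, Lemma 2 gives

$$\mathbb E\Delta(\hat g)\le\frac\varepsilon4+\mathbb E\Big[\mathbf 1_{\mathcal D}\Big|\int\psi\,(\hat r-r)\,m\Big|\Big].$$

Since $m\le B(1+1/\kappa)$, the bias in (5) contributes at most $CJ^{-\beta}$. The noise contributes $\sum_i\xi_i\int\psi w_im$. Each $w_i$ is supported on one cube, so each coefficient has absolute value at most $CJ^{-d}/k=C/n$. This sum thus has conditional mean zero and variance at most $C/n$. Therefore

$$\mathbb E\Delta(\hat g)\le\varepsilon/4+CJ^{-\beta}+Cn^{-1/2}\le\varepsilon .$$

**Step 3: risk.** Let $g=g[t,\psi^*,r]$ be any robustly fair classifier with $|t|\le T$. The classifier $3\sigma+(1-6\sigma)g$ takes values in $[3\sigma,1-3\sigma]$. It equals $g[t',\psi',r]$, where $t'=3\sigma+(1-6\sigma)t$ and $\psi'=(1-6\sigma)\psi^*$.

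Round $t'$ to a grid point $t''$ and replace $r$ by $\tilde r$. On $\mathcal E$, each of these two operations changes the classifier by at most $\sigma$. So $g[t'',\psi',\tilde r]$ lies in $[\sigma,1-\sigma]^2$ and is within $5\sigma$ of $g$. In particular, $t''$ is retained and $\psi'(x)\in I_{t''}(x)$.

Let $\hat{\mathcal R}(g)=\pi+\mathbb E\langle\hat u(X),g(X)\rangle$. Let $Z$ be the largest absolute error of the validation averages in step 4 of the algorithm. There are at most $C/\delta$ of them, each an average of variables in $[-1,1]$. Hence $\mathbb EZ\le C\sqrt{\log(1/\delta)/n_V}\le\delta/8$.

On $\mathcal E$, steps 3–5 of the algorithm give $\hat{\mathcal R}(\hat g)\le\hat{\mathcal R}(g)+6\sigma+2Z$. Replacing $\hat{\mathcal R}$ by $\mathcal R$ changes a difference of two risks by at most $\mathrm{err}(\hat u)$. Thus

$$\mathbb E\mathcal R(\hat g)\le\mathcal R(g)+\mathrm{err}(\hat u)+\frac\delta2+\frac\delta4+\frac\varepsilon4 .$$

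Taking the infimum over $g$ completes the proof. ∎

## C Proof of Theorem 3

Let $A=\{x:x_1<1/2\}$. Put $\chi=1$ and $\eta^\circ=3/5$ on $A$, and $\chi=-1$ and $\eta^\circ=2/5$ elsewhere. The base model is $\hat u_s=(1-2\eta^\circ)/2$. Throughout, $\delta$ and $\varepsilon/\delta$ are sufficiently small.

Consider a function $\rho$ with $|\rho|\le\alpha\le\delta$ and $\int\eta^\circ\rho=0$. Let $P_\rho$ have uniform $(X,S)$, labeling probability $c$, and

$$\eta(x,s)=\eta^\circ(x)\,\big(1+(2s-1)\rho(x)\big).$$

Then $\omega_s=1/4$, $\kappa=1$, $p_s=2\eta(\cdot,s)$ and $r=(1+\rho)/2$. The labeled density is $2\eta^\circ$. So $P_\rho$ belongs to the class whenever $r$ meets the Hölder condition.

**Step 1: accuracy forces nearly deterministic decisions.** Let $F_s=|\hat g_s-\mathbf 1_A|$, so that $\hat g_s=\mathbf 1_A-\chi F_s$. Under $P_\rho$, the Bayes rule is $\mathbf 1_A$ and $|2\eta-1|\ge1/10$. Therefore

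$$\mathcal R(\hat g)-\mathcal R(\mathbf 1_A)\ge\frac1{20}\int(F_0+F_1).$$

The classifier $\mathbf 1_A\min(1,p_{1-s}/p_s)$ has pivot 0 and is within $2\alpha$ of $\mathbf 1_A$. Also $\mathrm{err}(\hat u)\le\alpha$. So (3) implies

$$\mathbb E_\rho\int(F_0+F_1)\le20(\delta+3\alpha)\le80\,\delta. \tag{6}$$

**Step 2: statistics with small means respond weakly.** Let two such functions $\rho_+,\rho_-$ differ only on a set of volume $V$, and put $k=NcV$. Write the likelihood ratio of one observation, under $\rho_+$ against $\rho_-$, as $1+Z$.

On that set, $|Z|\le3\alpha$ when $L=1$ and $|Z|\le2.4\,c\alpha$ when $L=0$. Elsewhere $Z=0$. Hence $\mathbb E_-Z=0$ and

$$\mathbb E_-Z^2\le12\,cV\alpha^2. \tag{7}$$

Let $1<q\le1/(3\alpha)$. Then $(1+Z)^q\le e^{qZ}\le1+qZ+q^2Z^2$. The likelihood ratio of the whole sample thus has $q$-th moment at most $\exp(12q^2k\alpha^2)$.

Let $F\in[0,1]$ be any statistic, possibly randomized, with means $\mu_\pm$. Hölder's inequality and the weighted AM–GM inequality give

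$$\mu_+\le\mu_-^{1-1/q}\,e^{12qk\alpha^2}\le K\Big(\mu_-+\frac\delta q\Big),\qquad K=\delta^{-1/q}e^{12qk\alpha^2}.$$

The same holds with the signs exchanged. Consequently,

$$|\mu_+-\mu_-|\le(K-1)(\mu_++\mu_-)+K\delta/q. \tag{8}$$

**Step 3: fairness forces a response.** Fix a nonzero smooth function $b$, compactly supported in $(0,1)^d$, with $|b|\le1$ and $\int b=0$. Put $\lambda=\int b^2$. For even $J$, let $b_j$ be its rescaled copy on the $j$-th of the $J^d$ cubes. For $\theta\in\{\pm1\}^{J^d}$, set

$$\rho_\theta=\alpha\sum_j\theta_jb_j,\qquad\alpha=\alpha_0J^{-\beta},$$

where the constant $\alpha_0$ is small enough for the Hölder condition. Take the largest even $J$ with $\alpha\ge21\varepsilon/\lambda$. Then $J\asymp\varepsilon^{-1/\beta}$ and $\alpha\le2^\beta\cdot21\varepsilon/\lambda\le\delta$.

Let $y=\chi\sum_j\theta_jb_j$ and $v=y/(10\eta^\circ)$, so that $|v|\le1/4$. Define $P'_\theta$ from $P_{\rho_\theta}$ by multiplying $\eta$ by $1+v$ and dividing the labeling probability by $1+v$.

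We have $\int y=0$. We also have $\int y\rho_\theta=0$, because exactly half of the cubes lie in $A$. Hence $P'_\theta$ has $\omega_s=1/4$, belongs to the class, and generates the same data as $P_{\rho_\theta}$.

For any $g$, the signed gaps $\mathrm{TPR}^{(1)}-\mathrm{TPR}^{(0)}$ under these two distributions differ by

$$\frac15\int y\,\big[(g_1-g_0)+\rho_\theta(g_0+g_1)\big].$$

For $g=\hat g$, the expectation of this difference has absolute value at most $2\varepsilon$. Substitute $\hat g_s=\mathbf 1_A-\chi F_s$ and write $\bar F_s^\theta=\mathbb E_{\rho_\theta}F_s$. This gives

$$10\varepsilon\ \ge\ \alpha\lambda-\alpha\int\sum_jb_j^2\,(\bar F_0^\theta+\bar F_1^\theta)-\sum_j\theta_j\int b_j\,(\bar F_1^\theta-\bar F_0^\theta). \tag{9}$$

By (6), the first subtracted term is at most $80\alpha\delta\le\alpha\lambda/4$.

Now average (9) over uniform $\theta$. For $x$ in cube $j$, apply (8) to $F_s(x)$, pairing the two values of $\theta_j$ with the other coordinates fixed. Here $k=NcJ^{-d}$. Together with (6), this bounds the average of the last sum in (9) by

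$$80\,\delta\,(K-1)+K\delta/q. \tag{10}$$

Put $\Lambda=\log(1/\delta)$, $Q=1300/\lambda$ and $q=Q\delta\Lambda/\alpha$. Then $1<q\le1/(3\alpha)$ for small $\delta$.

Suppose that $k\le1/(12Q^2\delta^2\Lambda)$. Then $\log K\le2\alpha/(Q\delta)\le1$, so $K\le3$ and $K-1\le4\alpha/(Q\delta)$. Expression (10) is then at most $323\alpha/Q\le\alpha\lambda/4$. So (9) gives $10\varepsilon\ge\alpha\lambda/2\ge10.5\,\varepsilon$, a contradiction. Therefore

$$Nc>\frac{J^d}{12Q^2\delta^2\Lambda}\ \gtrsim\ \frac{1}{\delta^2\,\varepsilon^{d/\beta}\log(1/\delta)} .$$

**Step 4: the parametric term.** Fix a smooth $b^\circ$ with $|b^\circ|\le1$, $\int\eta^\circ b^\circ=0$ and $\zeta=\int_A\eta^\circ b^\circ>0$. Now let $\alpha=5\varepsilon/\zeta$ and $\rho_\pm=\pm\alpha b^\circ$. Both distributions belong to the class, and $\alpha\le\delta$. The signed gaps $\Gamma_\pm$ of $\hat g$ under them satisfy

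$$\Gamma_+-\Gamma_-=4\alpha\int\eta^\circ b^\circ(\hat g_0+\hat g_1)\ \ge\ 4\alpha\Big(2\zeta-\int(F_0+F_1)\Big).$$

By (3), (6) and Markov's inequality, with probability at least $0.8$ under $\rho_+$ we have both $\int(F_0+F_1)\le\zeta$ and $|\Gamma_+|<10\varepsilon$. On that event $\Gamma_+-\Gamma_-\ge20\varepsilon$, so $|\Gamma_-|\ge10\varepsilon$. Under $\rho_-$, the last inequality has probability at most $0.1$.

The two sample laws therefore have total variation distance at least $0.7$, and hence chi-square divergence at least $4(0.7)^2=1.96$. By (7), this divergence is at most $e^{12Nc\alpha^2}-1$. Thus $12Nc\alpha^2\ge1$, so $Nc\gtrsim\varepsilon^{-2}$. Combining this with Step 3 proves the theorem. ∎

## D Proof of Theorem 4

Define the linear functionals

$$M_s(v)=\int v\tilde p_s,\qquad D(v)=\int v(\varphi_1-\varphi_0),\qquad F(v)=\int v\varphi_0,\qquad M=M_1-M_0 .$$

Under the perturbation $v$, the true positive rate of group $s$ is $t_s+\big(\int v\varphi_s\big)/(1+M_s(v))$. The signed gap is therefore

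$$\Gamma(v)=t_1-t_0+\frac{D(v)}{1+M_1(v)}-\frac{F(v)\,M(v)}{(1+M_0(v))(1+M_1(v))}.$$

Since $|M_s(v)|\le1/2$, the upper bound follows.

For the lower bound, write $U=U_\gamma(g)$. Taking $v=0$ gives $|t_1-t_0|\le U$. Subtracting $\Gamma(0)$ and clearing denominators gives

$$\big|D(v)+D(v)M_0(v)-F(v)M(v)\big|\le\tfrac92U .$$

The odd and even parts in $v$ obey the same bound. Hence $\gamma\|\varphi_1-\varphi_0\|_1\le\frac92U$, and $|F(v)M(v)|\le\frac{27}4U$ whenever $\|v\|_\infty\le\gamma$.

If $F$ or $M$ vanishes, the last term of $E_\gamma$ is zero. Otherwise, normalize each to have maximum 1 on this ball, attained at $v_1$ and $v_2$ respectively. Let $z\le1$ be the supremum of the absolute normalized product. Then $|M(v_1)|\le z$ and $|F(v_2)|\le z$. Evaluating at $(v_1+v_2)/2$ gives $z\ge(1-z)^2/4$, so $z\ge1/6$. Thus

$$\gamma^2\|\varphi_0\|_1\|\tilde p_1-\tilde p_0\|_1\le\tfrac{81}2U.$$

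Adding the three bounds gives $E_\gamma(g)\le46\,U$.

**Part (a).** Here $t_0=t_1=t$ and $\varphi_0=\varphi_1=(h-t)w$. A variable in $[0,1]$ has mean absolute deviation at most $1/2$, so $\|\varphi_0\|_1\le1/2$. Hence $E_\gamma(g)\le\gamma^2$.

**Part (b).** If $\tilde p_0\ne\tilde p_1$, all three coefficients of $E_\gamma(g)$ vanish only when $g$ is constant. This proves the first claim.

Now let $g$ be deterministic and nonconstant. If $t_0\ne t_1$, the second claim is immediate. Otherwise $t_0=t_1=t\in(0,1)$. Where $g_0=g_1$, we have $|\varphi_1-\varphi_0|\ge\min(t,1-t)\,|\tilde p_1-\tilde p_0|$. Where $g_0\ne g_1$, the two $\varphi_s$ have opposite signs, and the same inequality holds. So the coefficient of $\gamma$ is positive. ∎

## E Proofs of the Corollaries

**Corollary 1.** Each $\hat g_s$ is a convex combination of $t$ and $h$, so $\hat g$ is a classifier. Also $|\psi|\le1+\kappa$. Let $\tilde p$ be the density of $X$ given $L=1$. For every $K>0$, Lemma 2 gives

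$$\Delta(\hat g)\le(1+\kappa)\int|\hat r-r|\,m\le(1+\kappa)\Big(K\int|\hat r-r|\,\tilde p+\int_{\{m>K\tilde p\}}m\Big).$$

Take expectations and let the sample size grow. Then let $K\to\infty$. The last integral tends to zero, because $m$ is integrable and $\tilde p>0$ wherever $m>0$. ∎

**Corollary 2.** Each $g_s$ is a convex combination of $t\in[0,1]$ and $h$. By Lemma 1,

$$\mathbb E_0[r]=\int r(1-r)\,m>0,\qquad \mathbb E_1[1-r]=\kappa\,\mathbb E_0[r],$$

where $\mathbb E_s$ denotes expectation under $p_s$. All the sample means involve bounded variables. Hence $\hat\kappa-\kappa$ and $t-\mathbb E_0[hr]/\mathbb E_0[r]$ are both $O_{\mathbb P}(n^{-1/2})$. It follows that

$$\mathrm{TPR}^{(0)}-t=\min(1,\hat\kappa)\,\mathbb E_0[(h-t)r]=O_{\mathbb P}(n^{-1/2}).$$

With $\hat r=r$, identity (2) rearranges to

$$\mathrm{TPR}^{(1)}-\mathrm{TPR}^{(0)}=\Big(\frac{\kappa}{\hat\kappa}-1\Big)\big(\mathrm{TPR}^{(0)}-t\big)=O_{\mathbb P}(1/n).$$

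∎
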